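\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nor}[1]{\| #1 \|}

\title[Linear Mode Connectivity up to Permutations]{Linear Mode Connectivity of Trained Deep Neural Networks up to Permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Neural networks, linear mode connectivity, Wasserstein distance}

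\begin{document}

\begin{abstract}
Entezari, Sedghi, Saukh and Neyshabur conjectured that wide networks trained from independent initializations can be joined by a segment with almost no loss barrier, once their neurons are suitably permuted. We prove this for fully connected networks of any depth, with hidden layers of equal width, in the two standard wide regimes. In the feature learning regime, after any fixed number of gradient steps, most runs can be permuted into one deterministic convex set, on which the network function is almost constant. There, the width may have to be exponential in the input dimension. In the kernel regime, for ReLU networks trained up to convergence, a width polynomial in the number of inputs is enough, and only the last hidden layer has to be permuted.
\end{abstract}

\maketitle

\section{Introduction}

The loss of a deep neural network is far from convex. Two training runs usually end at distant parameters, and the average of these parameters performs badly. Part of this non-convexity has a trivial source: the neurons of each hidden layer can be relabelled without changing the function that the network computes. Whether anything remains once this symmetry is removed is a basic question on loss landscapes, and it matters in practice whenever models are merged by averaging their weights.

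\subsection{The permutation conjecture}
Two parameters are \emph{linearly mode connected} if the loss has almost no barrier along the segment between them \cite{FDRC}. Entezari, Sedghi, Saukh and Neyshabur \cite{ESSN} conjectured the following. If a network is wide enough, then the output of stochastic gradient descent lies with high probability in a set whose elements, suitably permuted, are linearly mode connected. This is often phrased by saying that there is a single basin modulo permutations. The experimental evidence is extensive \cite{ESSN,AHS,REPAIR,SKD}. The proofs we are aware of concern either networks with one hidden layer, or deep networks with independent neurons in which each layer is exponentially wider than the one before \cite{FGGD}. They do not cover trained deep networks, nor deep networks with layers of equal width.

\subsection{Our contribution}
We consider $L\ge1$ hidden layers of width $n$ and inputs $x\in\R^d$ with $|x|\le1$. The parameters are $\theta=(W^{(1)},\dots,W^{(L)},a)$, where $W^{(1)}\in\R^{n\times d}$, $W^{(\ell)}\in\R^{n\times n}$ for $\ell\ge2$, and $a\in\R^n$. Starting from $\varphi^{(0)}_\theta(x)=x$, set
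\[
h^{(\ell)}_\theta(x)=W^{(\ell)}\varphi^{(\ell-1)}_\theta(x),\qquad \varphi^{(\ell)}_\theta(x)=n^{-1/2}\sigma\big(h^{(\ell)}_\theta(x)\big).
\]
An \emph{initialization} $\theta_0$ has independent standard Gaussian entries. The output has two usual normalizations,
\[
F_\theta(x)=a\cdot\varphi^{(L)}_\theta(x),\qquad f_\theta(x)=n^{-1/2}F_\theta(x).
\]
The first gives the kernel regime \cite{JGH}. The second gives the feature learning, or maximal update, regime \cite{YH}, in which training reads
\begin{equation}\label{eq:sgd}
\theta_{s+1}=\theta_s-\eta n\int\nabla_\theta\,\LL(f_{\theta_s}(x),y)\,d\hat\nu_s(x,y),\qquad s=0,\dots,T-1.
\end{equation}
Here $\nu_0,\dots,\nu_{T-1}$ are given laws of a pair $(x,y)$, and $\hat\nu_s$ is the empirical measure of a fresh batch of $B$ independent samples from $\nu_s$. We allow $B=\infty$, meaning $\hat\nu_s=\nu_s$. This last case covers full batch descent, and also batches of any size presented in a prescribed order. We assume that $\LL'(u,y)=\partial_u\LL(u,y)$ is Lipschitz in $u$ and bounded at $u=0$, uniformly in $y$.

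Our main result is the single basin statement in this regime. Theorem~\ref{thm:precise} is a finer version.

\begin{theorem}\label{thm:main}
Let $\sigma'$ be bounded and Lipschitz. There is a constant $C$, depending only on $\sigma,\LL,L,d,\eta,T$, such that for all $n\ge C$ and all $B$ there are a deterministic \emph{convex} set $\CC$ of parameters and a function $f_*$ with the following properties.
\begin{enumerate}
\item With probability at least $1-1/n$, some permutation of the hidden neurons maps $\theta_T$ into $\CC$.
\item For every $\theta\in\CC$,
\[
\sup_{|x|\le1}|f_\theta(x)-f_*(x)|\le C\Big(\frac{\log\log n}{\log n}\Big)^{1/d}+\frac{(\log n)^C}{\sqrt B}.
\]
\end{enumerate}
\end{theorem}

Each run is permuted once, without looking at the other runs. All convex combinations of the permuted runs then have almost the same training loss and the same test loss. This includes what \cite{SKD} calls strong linear connectivity. The assumption on $\sigma$ holds for $\tanh$, softplus, GELU and SiLU.

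The bound deteriorates with $d$, and this cannot be avoided. Write $m_1=\EE\sigma(Z)$ and $m_2=\EE\sigma(Z/\sqrt2)$, with $Z$ standard Gaussian. For softplus, GELU and SiLU one has $0<m_2<m_1$.

\begin{proposition}\label{prop:lower}
Let $\sigma'$ be bounded and Lipschitz, with $m_1\ne0$ and $m_2\ne m_1$. Take $L=1$, $\eta=m_1^{-2}$ and any fixed $T\ge1$. Run \eqref{eq:sgd} with full batches on the data $(e_j,1)_{j=1}^d$ and the loss $\frac12(u-y)^2$, from two independent initializations. Let $d\to\infty$ with $d\le n\le e^{o(d)}$. Then, in probability, both training losses tend to $0$, while the loss at the midpoint is at least $\frac12(1-m_2/m_1)^2-o(1)$, simultaneously for all permutations.
\end{proposition}

In the kernel regime this obstruction disappears.

\begin{theorem}\label{thm:kernel}
Let $\sigma(u)=\sqrt2\max(u,0)$. Let $\X=\{x_j\}_{j=1}^k$ consist of unit vectors, in any dimension, with $|x_i\cdot x_j|\le1-\delta$ for $i\ne j$, where $\delta\in(0,1]$. There is $C=C(L)$ such that, if $R\ge1$ and $n\ge\max\{C,\delta^{-8},(kR^2)^{50}\}$, two independent initializations $\theta_0,\theta_0'$ have the following property with probability at least $1-1/n$.

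For all $\theta,\theta'$ within Euclidean distance $R$ of $\theta_0,\theta_0'$ respectively, there is a permutation $P$ of the last hidden layer such that
\[
\sup_{t\in[0,1]}\max_{x\in\X}\big|F_{(1-t)\theta+tP\theta'}(x)-(1-t)F_\theta(x)-tF_{\theta'}(x)\big|\le CkR^2n^{-1/50}.
\]
\end{theorem}

\begin{corollary}\label{cor:gd}
With $\sigma$ and $\X$ as above, train both networks by gradient descent on $\frac12\sum_j(F_\theta(x_j)-y_j)^2$, where $|y_j|\le1$ and the sum runs over a given subset of $\X$. There is $C=C(L)$ such that, if the step size is at most $1/(Ck)$, $\eps\in(0,1)$ and $n\ge C(k/(\delta\eps))^{160}$, then the following holds with probability at least $1-1/n$. Both runs converge to parameters with zero loss, and these satisfy the conclusion of Theorem~\ref{thm:kernel} with right hand side $\eps$.
\end{corollary}

We have not optimized the exponents. What matters is that they do not depend on $d$, $k$ or $L$. The permutation in Theorem~\ref{thm:kernel} moves only $o(n)$ neurons. So, in this regime, a vanishing barrier after permutation is no evidence that the neurons of the two networks have been aligned.

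\subsection{Related literature}
Our starting point is the argument by which Basteri and Trevisan \cite{BT} bound the Wasserstein distance between a random deep network and its Gaussian limit; see \cite{AMT} for an extension to other architectures. They record a neuron only through its values on $k$ inputs, and split the error at each layer into two terms. The first is inherited from the previous layer and is controlled by Lipschitz continuity. The second is obtained by feeding the layer with the \emph{limiting} features, and leads to a transport problem in dimension $k$, whatever the width.

We use the same splitting with one typical trained network in place of the Gaussian limit. Optimal couplings then become permutations. Moreover, the second term is a convex function of the parameters, and this produces the set $\CC$. For Theorem~\ref{thm:kernel} we use the other ingredient of \cite{BT}, the conditionally Gaussian law of a layer, treating the position along the segment as an additional input.

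The closest earlier work on the conjecture is by Ferbach, Goujaud, Gidel and Dieuleveut \cite{FGGD}, who already combine optimal transport with an induction over the layers. They prove connectivity for trained networks with one hidden layer in the mean field regime. For deep networks with independent neurons they match the rows of the weight matrices. The dimension of that problem is the preceding width, so the widths must form a tower of exponentials, unless the weights are assumed to be approximately low dimensional. Their lower bounds concern this matching problem and do not conflict with our results. Before them, \cite{ESSN} obtained the rate $n^{-1/(2d+4)}$, up to logarithms, for one hidden layer at initialization. A dimension-free rate is proved in \cite{ZLW} for a teacher--student model with one hidden layer. Piecewise linear paths are constructed in \cite{KWL,SM}.

Matching neurons by their activations is an established algorithm \cite{SJ,AHS}. The mechanism behind Proposition~\ref{prop:lower} is the variance collapse observed in \cite{REPAIR}. The idea of using permutations as trainable degrees of freedom, which underlies Theorem~\ref{thm:kernel}, appears in different forms in \cite{AHS,CCQ}. The stability of ReLU gradients and the convergence of gradient descent near initialization are well known \cite{ALS,NMM}, and we reprove the versions we need.

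\subsection{Extensions and future work}
The conjecture in \cite{ESSN} does not specify a scaling or a training time, and our results do not cover every reading of it. In Theorem~\ref{thm:main} the number of steps is fixed before the width. If the runs use independent batches, these must have at least polylogarithmic size; Remark~\ref{rem:clip} treats small batches with small steps, under clipping. In Theorem~\ref{thm:kernel} the permutation depends on both networks and on the finite set $\X$. We leave open training times that grow with $n$ in the feature learning regime, the best exponent in Theorem~\ref{thm:kernel}, and other architectures.

\subsection{Structure of the paper}
Section~\ref{sec:notation} collects notation and standard facts. Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}, up to a lemma established in Section~\ref{sec:lemma}. Theorem~\ref{thm:kernel} is proved in Section~\ref{sec:kernel}, up to two lemmas established in Section~\ref{sec:lemmas}. Section~\ref{sec:width} proves Corollary~\ref{cor:gd} and Proposition~\ref{prop:lower}.

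\section{Notation}\label{sec:notation}

We write $|\cdot|$ for the Euclidean norm, also of matrices and parameters, and $|\cdot|_\infty$, $|\cdot|_{op}$ for the maximum and operator norms. For $v\in\R^n$ let $\nor v=n^{-1/2}|v|$. Functions of vectors, and products of vectors, are taken entry by entry. For parameters we also use the norm
\[
[\theta]=n^{-1/2}\max\{|W^{(1)}|_{op},\dots,|W^{(L)}|_{op},|a|\}\le n^{-1/2}|\theta|.
\]
The constants $C$ and $c>0$ may change from line to line.

\subsection{Random variables}
We use the following standard facts \cite{BLM,Ver}. If $n\ge d$, then $\PP([\theta_0]>3)\le2(L+1)e^{-n/2}$. A real function that is $\Lambda$-Lipschitz for $|\cdot|$ on a set of parameters has a $\Lambda$-Lipschitz extension $g$ to all parameters, and
\begin{equation}\label{eq:conc}
\PP(|g(\theta_0)-\EE g(\theta_0)|>u)\le2e^{-u^2/(2\Lambda^2)}.
\end{equation}
Fix $A\ge1$. By Bernstein's inequality, a sum of at most $Q$ independent centered variables with bounded sub-exponential norms, where $Q\ge\log n$, has modulus at most $C_A\sqrt{Q\log n}$ with probability $1-n^{-A}$. For bounded independent centered vectors in a Hilbert space, the same bound holds for every $Q$, simultaneously for all partial sums \cite{Pin}.

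\subsection{Wasserstein distance}
Let $\W_1$ be the Wasserstein distance on $\R^k$ with cost $|\cdot|_\infty$. For $\mu=\frac1n\sum_i\delta_{u_i}$ and $\mu'=\frac1n\sum_i\delta_{u_i'}$, Kantorovich duality and Birkhoff's theorem \cite{Vil} give
\begin{equation}\label{eq:birkhoff}
\W_1(\mu,\mu')=\sup_{\mathrm{Lip}(g)\le1}\int g\,d(\mu-\mu')=\min_{P}\frac1n\sum_{i=1}^n|u_{P(i)}-u_i'|_\infty,
\end{equation}
where $P$ runs over the permutations of $\{1,\dots,n\}$.

\subsection{Deep neural networks}\label{sec:nn}
A tuple $P=(P_1,\dots,P_L)$ of permutation matrices acts by $W^{(\ell)}\mapsto P_\ell W^{(\ell)}P_{\ell-1}^{\top}$, with $P_0=\mathrm{Id}$, and $a\mapsto P_La$. It sends $h^{(\ell)}$ to $P_\ell h^{(\ell)}$. It preserves the output, the norms $|\cdot|$ and $[\cdot]$ and the law of $\theta_0$, and it commutes with \eqref{eq:sgd}.

Gradients are given by backpropagation. With $z^{(L)}=a$, set
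\[
b^{(\ell)}=\sigma'(h^{(\ell)})z^{(\ell)},\qquad z^{(\ell-1)}=n^{-1/2}(W^{(\ell)})^\top b^{(\ell)}.
\]
Then $\nabla_aF=\varphi^{(L)}$ and $\nabla_{W^{(\ell)}}F=n^{-1/2}b^{(\ell)}\otimes\varphi^{(\ell-1)}$. For ReLU we put $\sigma'(0)=0$ and take these formulas as the definition of $\nabla F$. They give the derivative of $F$ at almost every point of any segment, because $(u^+)'=1_{\{u>0\}}u'$ almost everywhere for a Lipschitz function $u$ of one variable.

Let $\sigma$ be Lipschitz and consider the region $\{[\theta]\le M,\ |x|\le1\}$, with distance $u=[\theta-\tilde\theta]+|x-\tilde x|$. By induction on the layers, the quantities $\nor{h^{(\ell)}}$, $|\varphi^{(\ell)}|$, $\nor{z^{(\ell)}}$, $\nor{b^{(\ell)}}$, $|f|$ and $|\nabla F|$ are at most $C=C(\sigma,L,M)$. The maps $h^{(\ell)}$, $\varphi^{(\ell)}$ and $f$ are $C$-Lipschitz in the same norms. Marking with a tilde the values at $(\tilde\theta,\tilde x)$, we also have
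\begin{equation}\label{eq:back}
\begin{split}
\nor{b^{(\ell)}-\tilde b^{(\ell)}}&\le|z^{(\ell)}|_\infty\nor{\sigma'(h^{(\ell)})-\sigma'(\tilde h^{(\ell)})}+C\nor{z^{(\ell)}-\tilde z^{(\ell)}},\\
\nor{z^{(\ell-1)}-\tilde z^{(\ell-1)}}&\le C\nor{b^{(\ell)}-\tilde b^{(\ell)}}+Cu.
\end{split}
\end{equation}
Consequently,
\begin{equation}\label{eq:grad}
|\nabla F_\theta(x)-\nabla F_{\tilde\theta}(\tilde x)|\le Cu+C\sum_{\ell=1}^L|z^{(\ell)}|_\infty\nor{\sigma'(h^{(\ell)})-\sigma'(\tilde h^{(\ell)})}.
\end{equation}
Note that the maximum norm is needed at only one of the two points.

\subsection{The ReLU kernel}
Let $Z,Z'$ be jointly Gaussian standard variables with correlation $\rho$, and let $\sigma(u)=\sqrt2u^+$. The function $\kappa(\rho)=\EE\sigma(Z)\sigma(Z')$ satisfies $\kappa(-1)=0$, $\kappa(1)=1$ and $\kappa'(\rho)=1-\arccos(\rho)/\pi$, see \cite{CS}. It is therefore convex and $1$-Lipschitz, and
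\begin{equation}\label{eq:kappa}
\max(\rho,0)\le\kappa(\rho)\le(1+\rho)/2.
\end{equation}
For the monic Hermite polynomials, two integrations by parts give
\begin{equation}\label{eq:hermite}
\EE[\sigma(Z)\mathrm{He}_{2m}(Z')]=\pi^{-1/2}(-1)^{m-1}(2m-3)!!\,\rho^{2m},\qquad m\ge1.
\end{equation}

\section{Proof of Main Result}\label{sec:proof}

In this section and the next, $\sigma'$ is bounded and Lipschitz, and constants depend only on $\sigma,\LL,L,d,\eta,T$. We prove the following statement, which also aligns the hidden layers.

\begin{theorem}\label{thm:precise}
There is $C$ with the following property. Let $n\ge C$, let $\X=\{x_j\}_{j=1}^k$ be any subset of the unit ball, and put
\[
\eps=(\log n)^C\big(n^{-1/(2k+4)}+B^{-1/2}\big).
\]
There are a deterministic convex set $\CC\subseteq\{[\theta]\le C\}$ and $\theta_*\in\CC$ such that $\PP(P\theta_T\in\CC\text{ for some }P)\ge1-1/n$ and, for all $\theta\in\CC$, $x\in\X$ and $\ell\le L$,
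\[
\nor{h^{(\ell)}_\theta(x)-h^{(\ell)}_{\theta_*}(x)}\le\eps,\qquad|f_\theta(x)-f_{\theta_*}(x)|\le\eps.
\]
\end{theorem}

To deduce Theorem~\ref{thm:main}, take for $\X$ an $r$-net of the unit ball with $k\le(3/r)^d$, where $r=C'(\log\log n/\log n)^{1/d}$. If $C'$ and then $n$ are large, we have $n^{-1/(2k+4)}\le(\log n)^{-C-1}$. The functions $f_\theta$, $\theta\in\CC$, are uniformly Lipschitz, so passing from the net to the ball costs a constant times $r$.

We turn to the proof of Theorem~\ref{thm:precise}. With $g_\theta(x,y)=\LL'(f_\theta(x),y)\nabla F_\theta(x)$, the update \eqref{eq:sgd} reads
\[
\theta_{s+1}=\theta_s-\eta\sqrt n\int g_{\theta_s}\,d\hat\nu_s.
\]
Hence $[\theta_{s+1}-\theta_s]\le\eta\sup|g_{\theta_s}|$. By Section~\ref{sec:nn}, there is a constant $M$ such that $[\theta_0]\le3$ implies $[\theta_s]\le M$ for all $s\le T$, whatever the batches. Let $\bar\theta_s$ be the iterates with $B=\infty$ and the same initialization. They are deterministic functions of $\theta_0$. The next lemma is proved in Section~\ref{sec:lemma}.

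\begin{lemma}\label{lem:regular}
For $n\ge C$, there are $\Lambda=(\log n)^C$ and a set $G\subseteq\{[\theta_0]\le3\}$ of probability at least $1-Cn^{-2}$ such that, for every $s\le T$, the map $\theta_0\mapsto\bar\theta_s$ is $\Lambda$-Lipschitz on $G$ for $[\cdot]$, and
\[
|h^{(\ell)}_{\bar\theta_s}(x)|_\infty\le\Lambda,\qquad|z^{(\ell)}_{\bar\theta_s}(x)|_\infty\le\Lambda\qquad\text{for all }\theta_0\in G,\ |x|\le1,\ \ell\le L.
\]
\end{lemma}

\noindent\emph{Choice of the reference network.}
For $\theta_0\in G$, let $\mu^{(\ell)}(\theta_0)$ be the empirical measure of the $n$ points
\[
\big(h^{(\ell)}_{\bar\theta_T}(x_j)[i]\big)_{j=1}^k\in[-\Lambda,\Lambda]^k,\qquad i=1,\dots,n.
\]
We claim that there is $G'\subseteq G$, of probability at least $1-Cn^{-2}$, such that any two $\theta_0,\theta_0'\in G'$ satisfy
\begin{equation}\label{eq:close}
\max_\ell\W_1\big(\mu^{(\ell)}(\theta_0),\mu^{(\ell)}(\theta_0')\big)+\max_{x\in\X}|f_{\bar\theta_T}(x)-f_{\bar\theta_T'}(x)|\le(\log n)^Cn^{-1/(k+2)}.
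\end{equation}
If $k>\log n$, then $n^{-1/(k+2)}\ge1/e$ and the claim is trivial.

Otherwise, let $m=\lfloor n^{1/(k+2)}\rfloor$ and divide the cube into $m^k$ equal subcubes. Classify the $1$-Lipschitz functions $g$ with $g(0)=0$ by the values of $\lfloor mg/\Lambda\rfloor$ at the centers of the subcubes. Two functions in the same class differ by at most $3\Lambda/m$ on the cube. Since $m^k\le n/m^2$, the number of classes is at most $\exp(nm^{-2}\log(3n))$. Choose one representative in each class.

For each representative $g$, the map $\theta_0\mapsto\int g\,d\mu^{(\ell)}(\theta_0)$ is $C\Lambda\sqrt{k/n}$-Lipschitz on $G$ for the Euclidean norm. This follows from Lemma~\ref{lem:regular} and the inequality
\[
\frac1n\sum_i\max_j|v_j[i]|\le\Big(\sum_j\nor{v_j}^2\Big)^{1/2}.
\]
The same Lipschitz bound holds for $\theta_0\mapsto f_{\bar\theta_T}(x_j)$. By \eqref{eq:conc} and a union bound, outside a subset of $G$ of probability $n^{-2}$, all these functions are within $u=C\Lambda\sqrt{k\log n}/m$ of deterministic values. This defines $G'$. By \eqref{eq:birkhoff}, the left hand side of \eqref{eq:close} is at most $4u+6\Lambda/m$, and the claim follows.

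Fix one element of $G'$ and let $\theta_*$ be its final iterate with $B=\infty$. We denote its layers and its output by $h_*^{(\ell)}$, $\varphi_*^{(\ell)}$ and $f_*$.

\smallskip
\noindent\emph{Matching.}
Let $\theta_0\in G'$, and choose in each layer an optimal permutation $P_\ell$ in \eqref{eq:birkhoff}. The cube has diameter $2\Lambda$, so for $x\in\X$,
\[
\nor{P_\ell h^{(\ell)}_{\bar\theta_T}(x)-h_*^{(\ell)}(x)}^2\le2\Lambda(\log n)^Cn^{-1/(k+2)}.
\]
To restore the batch noise, we apply \eqref{eq:grad} with the maximum norms taken at $\bar\theta_s$. This gives
\[
[\theta_{s+1}-\bar\theta_{s+1}]\le C\Lambda[\theta_s-\bar\theta_s]+\eta\Big|\int g_{\bar\theta_s}\,d(\hat\nu_s-\nu_s)\Big|.
\]
Given $\theta_0$, the last integral is an average of $B$ independent, centered and bounded vectors. It is thus at most $C\sqrt{\log n/B}$ with probability $1-n^{-2}$. Iterating, $[\theta_T-\bar\theta_T]\le(\log n)^CB^{-1/2}$.

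We have shown that, with probability at least $1-Cn^{-2}$, there is $P$ such that $\theta=P\theta_T$ satisfies, for all $x\in\X$ and $\ell\le L$,
\begin{equation}\label{eq:matched}
[\theta]\le M,\qquad\nor{h^{(\ell)}_\theta(x)-h_*^{(\ell)}(x)}\le\eps_1,\qquad|f_\theta(x)-f_*(x)|\le\eps_1,
\end{equation}
where $\eps_1=(\log n)^C(n^{-1/(2k+4)}+B^{-1/2})$.

\smallskip
\noindent\emph{The convex set.}
The conditions \eqref{eq:matched} are not convex in $\theta$. Following the splitting in \cite{BT}, we feed each layer with the reference features instead. Let $\CC$ be the set of all $\theta$ with $[\theta]\le M$ such that, for all $x\in\X$ and $\ell\le L$,
\begin{equation}\label{eq:convex}
\nor{W^{(\ell)}\varphi_*^{(\ell-1)}(x)-h_*^{(\ell)}(x)}\le\eps_2,\qquad|n^{-1/2}a\cdot\varphi_*^{(L)}(x)-f_*(x)|\le\eps_2,
\end{equation}
where $\eps_2=(1+M\,\mathrm{Lip}(\sigma))\eps_1$. Each condition bounds a norm of an affine function of $\theta$. Hence $\CC$ is convex, and it contains $\theta_*$.

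Whenever $[\theta]\le M$ and $\ell\ge2$, we have
\begin{equation}\label{eq:inherited}
\begin{split}
\nor{h^{(\ell)}_\theta(x)-W^{(\ell)}\varphi_*^{(\ell-1)}(x)}&\le M\,\mathrm{Lip}(\sigma)\nor{h^{(\ell-1)}_\theta(x)-h_*^{(\ell-1)}(x)},\\
|f_\theta(x)-n^{-1/2}a\cdot\varphi_*^{(L)}(x)|&\le M\,\mathrm{Lip}(\sigma)\nor{h^{(L)}_\theta(x)-h_*^{(L)}(x)}.
\end{split}
\end{equation}
For $\ell=1$ the first left hand side vanishes. Therefore \eqref{eq:matched} implies $\theta\in\CC$.

\smallskip
\noindent\emph{Conclusion.}
Let now $\theta\in\CC$ be arbitrary, and put $e_\ell=\max_{x\in\X}\nor{h^{(\ell)}_\theta(x)-h_*^{(\ell)}(x)}$. By \eqref{eq:convex}, $e_1\le\eps_2$. By \eqref{eq:convex}, \eqref{eq:inherited} and the triangle inequality,
\[
e_\ell\le M\,\mathrm{Lip}(\sigma)e_{\ell-1}+\eps_2,\qquad|f_\theta(x)-f_*(x)|\le M\,\mathrm{Lip}(\sigma)e_L+\eps_2.
\]
By induction, all these quantities are at most $C\eps_2$. This proves Theorem~\ref{thm:precise}.\qed

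\begin{remark}\label{rem:clip}
Suppose that $\sigma$ and $\LL'$ are bounded, and that the entries of $z^{(\ell)}$ are clipped at a fixed level when $b^{(\ell)}$ is computed. Then $g_\theta$ is bounded, so $[\theta_s]\le3+C\eta s$. By \eqref{eq:back}, $g_\theta$ is also $C$-Lipschitz in $\theta$ on this ball. Gronwall's inequality and the maximal inequality of \cite{Pin} show that $\theta_0\mapsto\bar\theta_T$ is $C$-Lipschitz, and that $[\theta_T-\bar\theta_T]\le C\sqrt{\eta\log n/B}$ with probability $1-Cn^{-2}$. Here $C$ depends on $\eta$ and $T$ only through an upper bound on $\eta T$. The bound on $|h^{(\ell)}_{\bar\theta_T}|_\infty$ follows from Lemma~\ref{lem:deloc} below. The proof above then applies with $(\eta/B)^{1/2}$ in place of $B^{-1/2}$. In particular, it covers independent batches of size one with small steps.
\end{remark}

\section{Proof of Lemma \ref{lem:regular}}\label{sec:lemma}

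By \eqref{eq:back}, Lipschitz bounds for the training map require bounds on single entries. Conversely, by symmetry, Lipschitz bounds give bounds on single entries. We alternate between the two implications.

\begin{lemma}\label{lem:deloc}
Let $G$ be a closed set of parameters, invariant under permutations, with $\PP(\theta_0\in G)\ge1/2$. Let $v(\theta_0,x)\in\R^n$ be defined for $\theta_0\in G$ and $|x|\le1$. Assume that $v(P\theta_0,x)=P_\ell v(\theta_0,x)$ for a fixed $\ell$, that $\nor v\le\Lambda$, and that
\[
\nor{v(\theta_0,x)-v(\tilde\theta_0,\tilde x)}\le\Lambda\big([\theta_0-\tilde\theta_0]+|x-\tilde x|\big).
\]
Then the subset of $G$ where $\sup_x|v(\theta_0,x)|_\infty\le C\Lambda\sqrt{\log n}$ is closed and invariant, and its complement in $G$ has probability at most $n^{-2}$.
\end{lemma}

\begin{proof}
Fix $i$ and $x$. Since $|\cdot|_\infty\le\sqrt n\nor\cdot$ and $\sqrt n[\cdot]\le|\cdot|$, the entry $v[i]$ is $\Lambda$-Lipschitz in $\theta_0$ for the Euclidean norm. Let $g$ be a Lipschitz extension. By invariance,
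\[
\EE[v[i]^21_G]=\EE[\nor v^21_G]\le\Lambda^2.
\]
Thus $|g|\le2\Lambda$ with probability at least $1/4$, and \eqref{eq:conc} forces $|\EE g|\le5\Lambda$. Apply \eqref{eq:conc} again, with a union bound over $i$ and over an $n^{-1/2}$-net of the unit ball with at most $(3\sqrt n)^d$ points. Moving $x$ to the net changes $v[i]$ by at most $\Lambda$.
\end{proof}

We now argue by induction on $s$. We call a map \emph{regular} if it is Lipschitz, on the current set $G$, with a constant of the form $(\log n)^C$.

\smallskip
\noindent\emph{Base case.} Start with $G=\{[\theta_0]\le3\}$. The map $\theta_0\mapsto\bar\theta_0$ is the identity.

\smallskip
\noindent\emph{Induction step.} Suppose that $\bar\theta_s$ is regular. By Section~\ref{sec:nn}, the vectors $h^{(\ell)}_{\bar\theta_s}(x)$ and $z^{(L)}_{\bar\theta_s}$ are regular in $(\theta_0,x)$. All the vectors $h^{(\ell)}$ and $z^{(\ell)}$ are bounded in $\nor\cdot$, and they are equivariant because training commutes with permutations. Shrinking $G$ by Lemma~\ref{lem:deloc}, we bound the entries of each $h^{(\ell)}$ and of $z^{(L)}$ by $(\log n)^C$.

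Since $\sigma'$ is Lipschitz, \eqref{eq:back} now shows that $b^{(L)}$ and $z^{(L-1)}$ are regular. Another use of Lemma~\ref{lem:deloc} bounds the entries of $z^{(L-1)}$, and we continue in this way down to the first layer. By \eqref{eq:grad}, $g_{\bar\theta_s}(x,y)$ is then regular in $\theta_0$, uniformly in $(x,y)$. If $s<T$, it follows that $\bar\theta_{s+1}$ is regular.

Lemma~\ref{lem:deloc} is used at most $2L(T+1)$ times, so the final set has probability at least $1-Cn^{-2}$.\qed

\section{Proof of Theorem \ref{thm:kernel}}\label{sec:kernel}

Here we do not try to match neurons. Exchanging two neurons in the last hidden layer of $\theta'$ changes the output along the segment by an amount of order $n^{-1/2}$. We select exchanges whose effects add up to cancel the barrier.

In this section and the next, constants depend only on $L$, and $n$ is larger than such a constant. The symbol $\lesssim$ hides a constant times a fixed power of $\log n$. Restricting $W^{(1)}$ to the span of $\X$, we may assume that $d\le k\le n$.

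\smallskip
\noindent\emph{The angle as an input.}
For $\alpha\in[0,\pi/2]$, set $\theta(\alpha)=\theta\cos\alpha+\theta'\sin\alpha$, and define $\theta_0(\alpha)$ in the same way. Each $\theta_0(\alpha)$ has the law of an initialization. For $v=(\alpha,x)$ with $x\in\X$, write $\varphi^{(\ell)}(v)=\varphi^{(\ell)}_{\theta_0(\alpha)}(x)$ and $\varphi(v)=\varphi^{(L-1)}(v)$. Define
\[
K^{(0)}(v,v')=x\cdot x',\qquad K^{(\ell)}(v,v')=\kappa\big(\cos(\alpha-\alpha')K^{(\ell-1)}(v,v')\big).
\]
If $x=x'$, this is a $C$-Lipschitz function of $\alpha-\alpha'$ alone. By \eqref{eq:kappa},
\begin{equation}\label{eq:K}
\cos^\ell(\alpha-\alpha')\le K^{(\ell)}\le1\quad\text{if }x=x',\qquad|K^{(\ell)}|\le1-2^{-\ell}\delta\quad\text{if }x\ne x'.
\end{equation}
Let $a_i$ and $w_i$ be the entries of $a$ and the rows of $W^{(L)}$ in $\theta_0$, and let $a_i'$, $w_i'$ be those in $\theta_0'$.

\begin{lemma}\label{lem:good}
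With probability at least $1-Cn^{-2}$, we have $[\theta_0],[\theta_0']\le3$, and the following hold for all $v=(\alpha,x)$, $v'=(\alpha',x')$, $\ell\le L$ and $i\le n$.
\begin{enumerate}
\item[(a)] $|\varphi^{(\ell)}(v)\cdot\varphi^{(\ell)}(v')-K^{(\ell)}(v,v')|\le C\sqrt{\log n/n}$.
\item[(b)] $|a_i|$, $|a_i'|$, $|w_i\cdot\varphi(v)|$, $|w_i'\cdot\varphi(v)|$ and $|F_{\theta_0(\alpha)}(x)|$ are at most $C\sqrt{\log n}$.
\item[(c)] $|F_{\theta_0(\alpha)}(x)-F_{\theta_0(\alpha')}(x)|\le C\sqrt{\log n}\,(|\alpha-\alpha'|+n^{-1/2})$.
\item[(d)] For every $\tilde\theta$ with $[\tilde\theta]\le10$,
\[
|\nabla F_{\tilde\theta}(x)-\nabla F_{\theta_0(\alpha)}(x)|\le C\sqrt{\log n}\,\big([\tilde\theta-\theta_0(\alpha)]+n^{-1/2}\big)^{1/3}.
\]
\end{enumerate}
\end{lemma}

\noindent\emph{The required correction.}
The function $F_\theta$ is positively homogeneous of degree $L+1$ in $\theta$. Write $(1-t,t)=(\cos\alpha,\sin\alpha)/(\cos\alpha+\sin\alpha)$, and set
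\[
D(\alpha,x)=(\cos\alpha+\sin\alpha)^L\big(F_\theta(x)\cos\alpha+F_{\theta'}(x)\sin\alpha\big)-F_{\theta(\alpha)}(x).
\]
Since $\cos\alpha+\sin\alpha\ge1$, it is enough to find $P$ such that, for all $v$,
\begin{equation}\label{eq:goal}
\big|F_{\theta\cos\alpha+P\theta'\sin\alpha}(x)-F_{\theta(\alpha)}(x)-D(v)\big|\lesssim kR^2n^{-1/48}.
\end{equation}

The curve $\Delta(\alpha)=\theta(\alpha)-\theta_0(\alpha)$ has Euclidean norm and speed at most $2R$. Integrating the gradient along a segment and using (d), we get
\[
F_{\theta(\alpha)}(x)=F_{\theta_0(\alpha)}(x)+\nabla F_{\theta_0(\alpha)}(x)\cdot\Delta(\alpha)+O\big(R\sqrt{\log n}\,(R/\sqrt n)^{1/3}\big).
\]
Together with (b), (c) and (d), this gives, for all admissible $\theta$ and $\theta'$,
\begin{equation}\label{eq:holder}
|D(\alpha,x)-D(\alpha',x)|\le CR\sqrt{\log n}\,\big(|\alpha-\alpha'|+R/\sqrt n\big)^{1/3}.
\end{equation}
Moreover $D(0,x)=D(\pi/2,x)=0$, and so $|D|\le CR\sqrt{\log n}$.

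\smallskip
\noindent\emph{The effect of one exchange.}
Condition on the first $L-1$ layers of both initializations, and assume that these layers satisfy the norm bounds and part (a) of Lemma~\ref{lem:good}. Then $\varphi$ is fixed, while $a_i,a_i',w_i,w_i'$ are independent standard Gaussians. Put
\[
A_{ij}(v)=a_i\cos\alpha+a_j'\sin\alpha,\qquad X_{ij}(v)=(w_i\cos\alpha+w_j'\sin\alpha)\cdot\varphi(v),
\]
and $\psi_{ij}=A_{ij}\sigma(X_{ij})$. At initialization, exchanging the neurons $i=2p-1$ and $j=2p$ of the second network changes the output at $v$ by $n^{-1/2}\Xi_p(v)$, where
\[
\Xi_p=\psi_{ij}+\psi_{ji}-\psi_{ii}-\psi_{jj}.
\]
The processes $\Xi_p$ are independent and centered, and their effects add up. We shall select exchanges by means of the statistic
\[
V_p(v')=\operatorname{sign}(A_{ij}(v'))\Big(e^{-\lambda}-\cos\frac{\sqrt{2\lambda}\,X_{ij}(v')}{|\varphi(v')|}\Big)\in[-2,2],
\]
where $\lambda\ge2$. Its correlation with $\Xi_p$ is explicit.

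\begin{lemma}\label{lem:bump}
Let $\rho$ be the cosine of the angle between $\varphi(v)$ and $\varphi(v')$. Then $\Gamma(v,v')=\EE[\Xi_p(v)V_p(v')]$ is given by
\[
\Gamma(v,v')=|\varphi(v)|\big(\gamma_0\Phi(\gamma_0\rho)-\gamma_1\Phi(\gamma_1\rho)-\gamma_2\Phi(\gamma_2\rho)\big),
\]
where $\gamma_0=\cos(\alpha-\alpha')$, $\gamma_1=\cos\alpha\cos\alpha'$, $\gamma_2=\sin\alpha\sin\alpha'$, and
\[
\Phi(r)=\frac{\sqrt2}{\pi}e^{-\lambda}\sum_{m\ge1}\frac{(\lambda r^2)^m}{m!\,(2m-1)}.
\]
On $[-1,1]$, the function $\Phi$ is $1$-Lipschitz and $0\le\Phi(r)\le e^{-\lambda(1-r^2)}$. If $1-r^2\le1/\lambda$, then $\Phi(r)\ge c/\lambda$.
\end{lemma}

We fix the parameters
\[
\tau=n^{-1/16},\qquad\lambda=\tau^{-2}\log^2n,\qquad N=\lceil n^{1/4}\rceil,\qquad Q=\lceil Rn^{7/16}\log^4n\rceil.
\]
For $x=x'$ and $u=\alpha-\alpha'$, define
\[
\beta(u)=\cos u\;\Phi\big(\cos u\,K^{(L-1)}(v,v')\big),
\]
and extend $\beta$ by zero outside $[-\pi/2,\pi/2]$. This function is nonnegative and $C$-Lipschitz, and $\beta(u)\le e^{-\lambda u^2/3}$. By \eqref{eq:K}, $\beta(u)\ge c/\lambda$ for $|u|\le(L\lambda)^{-1/2}$. Hence
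\[
I=\int\beta(u)\,du\ge c\lambda^{-3/2},\qquad\frac1{NI}\le Cn^{-1/16}\log^3n.
\]

Suppose that $\alpha'\in[\tau,\pi/2-\tau]$. By (a), we may replace $|\varphi(v)|$ by $1$ and $\rho$ by $K^{(L-1)}(v,v')$ in Lemma~\ref{lem:bump}, with error $C\sqrt{\log n/n}$. Since $\gamma_1,\gamma_2\le\cos\tau$, the last two terms are at most $e^{-\lambda\tau^2/3}\le1/n$. If $x\ne x'$, the first term is also at most $1/n$, by \eqref{eq:K} and because $\lambda\delta\ge\log^2n$. Therefore
\begin{equation}\label{eq:Gamma}
\Gamma(v,v')=1_{\{x=x'\}}\,\beta(\alpha-\alpha')+O\big(\sqrt{\log n/n}\big).
\end{equation}

We now bound three error terms.

\smallskip
\noindent\emph{First term: approximation.}
Let $\alpha_m=m\pi/(2N)$ for $m\in\mathbb Z$. Let $\mathcal V$ be the set of pairs $(\alpha_m,x)$ with $\alpha_m\in[\tau,\pi/2-\tau]$ and $x\in\X$, so that $\#\mathcal V\le kN$. For $v'\in\mathcal V$, put
\[
q(v')=\frac{\pi}{2NI}D(v').
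\]
Then $|q(v')|\le CRn^{-1/16}\log^{7/2}n\le Q/(4\sqrt n)$. We claim that
\begin{equation}\label{eq:first}
\sup_v\Big|\sum_{v'\in\mathcal V}q(v')\Gamma(v,v')-D(v)\Big|\lesssim kRn^{-1/48}.
\end{equation}
The remainder in \eqref{eq:Gamma} contributes $\lesssim kRn^{-5/16}$. The main part equals $\sum_{m\in\mathbb Z}\omega_mD_m$. Here $\omega_m=\pi\beta(\alpha-\alpha_m)/(2NI)$, while $D_m=D(\alpha_m,x)$ if $(\alpha_m,x)\in\mathcal V$ and $D_m=0$ otherwise.

The weights $\omega_m$ are nonnegative. Their sum is $1+O(1/(NI))$, because $\beta$ is Lipschitz, and those with $|\alpha-\alpha_m|>\tau$ add up to at most $1/n$. If $|\alpha-\alpha_m|\le\tau$, then $|D_m-D(v)|\lesssim R\tau^{1/3}$ by \eqref{eq:holder}, since $R/\sqrt n\le\tau$. This also holds when $(\alpha_m,x)\notin\mathcal V$, for then $\alpha$ is within $2\tau$ of an endpoint, where $D$ vanishes. This proves \eqref{eq:first}.

\smallskip
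\noindent\emph{Second term: selection.}
Assign to each $v'\in\mathcal V$ its own ordered block of $Q$ pairs $\{2p-1,2p\}$. This involves a number of neurons
\[
r\le2kNQ\lesssim kRn^{11/16},
\]
which is $o(n)$. Let $U_p$ be auxiliary independent uniform variables on $[0,1]$. For $p$ in the block of $v'$, let $\chi_p^\pm$ be the indicator of the event $\{U_p\le(2\pm V_p(v'))/4\}$. Then
\[
\EE[\chi_p^\pm\Xi_p(v)]=\pm\Gamma(v,v')/4.
\]
For a fixed sign, the variables $\chi_p^\pm\Xi_p(v)$ are independent, with bounded sub-exponential norms. By Bernstein's inequality, with probability $1-Cn^{-2}$,
\begin{equation}\label{eq:partial}
\Big|\sum_{\text{first $m$ pairs $p$ of the block}}\chi_p^\pm\Xi_p(v)\mp\frac m4\Gamma(v,v')\Big|\le C\sqrt{Q\log n}
\end{equation}
for all blocks, both signs, all $m\le Q$ and all $v$. To obtain all $v$, take a union bound over a grid of angles of mesh $n^{-2}$. Between grid points, $\Gamma(\cdot,v')$ is $C$-Lipschitz in $\alpha$, and each $\Xi_p$ is $Cn$-Lipschitz when $[\theta_0],[\theta_0']\le3$.

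The event \eqref{eq:partial} does not involve $\theta$ or $\theta'$. Given these parameters, consider in the block of $v'$ the first $\lfloor4\sqrt n|q(v')|\rfloor$ pairs. Retain those with $\chi_p^\pm=1$, where the sign is that of $q(v')$. Let $S$ be the set of all retained pairs, and let $P$ be the product of the corresponding transpositions. Summing \eqref{eq:partial} over the blocks,
\begin{equation}\label{eq:second}
\sup_v\Big|n^{-1/2}\sum_{p\in S}\Xi_p(v)-\sum_{v'\in\mathcal V}q(v')\Gamma(v,v')\Big|\lesssim kN\sqrt{Q/n}\lesssim k\sqrt R\,n^{-1/32}.
\end{equation}

\smallskip
\noindent\emph{Third term: training.}
Mark with a tilde the quantities computed from $\theta,\theta'$ instead of $\theta_0,\theta_0'$. Since $P$ does not affect the lower layers,
\[
F_{\theta\cos\alpha+P\theta'\sin\alpha}(x)-F_{\theta(\alpha)}(x)=n^{-1/2}\sum_{p\in S}\tilde\Xi_p(v).
\]
Let $i\mapsto j(i)$ be either the identity or $P$. Consider the vectors $A=(A_{i,j(i)}(v))_i$ and $X=(X_{i,j(i)}(v))_i$, indexed by the at most $r$ neurons moved by $P$. By (b), $|A|+|X|\le C\sqrt{r\log n}$. Clearly $|\tilde A-A|\le2R$. By Section~\ref{sec:nn}, $|\tilde\varphi(v)-\varphi(v)|\le CR/\sqrt n$, and hence
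\[
|\tilde X-X|\le2R|\tilde\varphi(v)|+6\sqrt n\,|\tilde\varphi(v)-\varphi(v)|\le CR.
\]
The Cauchy--Schwarz inequality gives $|\tilde A\cdot\sigma(\tilde X)-A\cdot\sigma(X)|\le C(R\sqrt{r\log n}+R^2)$. Using this for both choices of $j(\cdot)$, we obtain
\begin{equation}\label{eq:third}
\sup_v\,n^{-1/2}\Big|\sum_{p\in S}\big(\tilde\Xi_p(v)-\Xi_p(v)\big)\Big|\lesssim kR^2n^{-5/32}.
\end{equation}

\smallskip
\noindent\emph{Conclusion.}
The bounds \eqref{eq:first}, \eqref{eq:second} and \eqref{eq:third} give \eqref{eq:goal}. They hold for all admissible $\theta,\theta'$ on a single event of probability at least $1-Cn^{-2}$. The powers of $\log n$ are absorbed by replacing $1/48$ with $1/50$.\qed

\section{Proofs of Lemmas \ref{lem:good} and \ref{lem:bump}}\label{sec:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:good}]
We first take the angles in a grid of mesh at most $1/n$, so that all union bounds have polynomial size.

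For (a), we use induction on $\ell$, the case $\ell=0$ being trivial. Given the first $\ell-1$ layers, the entries of $h^{(\ell)}_{\theta_0(\alpha)}(x)$ are independent centered Gaussian processes in $v$. Their covariance is $\cos(\alpha-\alpha')\,\varphi^{(\ell-1)}(v)\cdot\varphi^{(\ell-1)}(v')$. By Bernstein's inequality, $\varphi^{(\ell)}(v)\cdot\varphi^{(\ell)}(v')$ is within $C\sqrt{\log n/n}$ of its conditional mean
\[
|\varphi^{(\ell-1)}(v)|\,|\varphi^{(\ell-1)}(v')|\;\kappa\Big(\cos(\alpha-\alpha')\frac{\varphi^{(\ell-1)}(v)\cdot\varphi^{(\ell-1)}(v')}{|\varphi^{(\ell-1)}(v)|\,|\varphi^{(\ell-1)}(v')|}\Big).
\]
Since $\kappa$ is Lipschitz and $K^{(\ell-1)}(v,v)=1$, the induction closes.

The bounds (b) and (c) are Gaussian tail bounds. Given the lower layers, $w_i\cdot\varphi(v)$ and $w_i'\cdot\varphi(v)$ are centered Gaussians with bounded variance. Given all the hidden weights, the same is true of $F_{\theta_0(\alpha)}(x)$. Its increments have variance at most $C|\alpha-\alpha'|^2$, because $\varphi^{(L)}$ is $C$-Lipschitz in $\alpha$.

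For (d), consider the network $\theta_0(\alpha)$. Given its hidden weights, $z^{(\ell)}$ is the image of a standard Gaussian vector under a matrix of bounded operator norm. So $|z^{(\ell)}|_\infty\le C\sqrt{\log n}$. Given the previous layers, $h^{(\ell)}$ has independent Gaussian entries with a common variance, which is at least $1/2$. By the Dvoretzky--Kiefer--Wolfowitz inequality, the fraction of entries in $[-\zeta,\zeta]$ is at most $C\zeta$ for all $\zeta\ge n^{-1/3}$, except with probability $2\exp(-2n^{1/3})$.

Let $u=[\tilde\theta-\theta_0(\alpha)]$, so that $\nor{\tilde h^{(\ell)}-h^{(\ell)}}\le Cu$. An entry of $\sigma'(h^{(\ell)})$ can change only if the corresponding entry of $h^{(\ell)}$ lies in $[-\zeta,\zeta]$ or moves by more than $\zeta$. Thus
\[
\nor{\sigma'(h^{(\ell)})-\sigma'(\tilde h^{(\ell)})}^2\le C\zeta+Cu^2/\zeta^2.
\]
We choose $\zeta=(u+n^{-1/2})^{2/3}$ and apply \eqref{eq:grad}.

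Finally, moving $\alpha$ to the grid changes $\theta_0(\alpha)$ by at most $C/n$ in $[\cdot]$. It therefore changes $\varphi^{(\ell)}(v)$ by at most $C/n$, and the quantities in (b) and (c) by at most $Cn^{-1/2}$. In (d), we compare both gradients with the gradient at the grid point.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bump}]
Let $Z,Z'$ be jointly Gaussian standard variables with correlation $r$. Then $\EE[Z\operatorname{sign}Z']=\sqrt{2/\pi}\,r$. The generating function of the Hermite polynomials gives
\[
e^{-\lambda}-\cos(\sqrt{2\lambda}Z')=e^{-\lambda}\sum_{m\ge1}\frac{(-1)^{m-1}(2\lambda)^m}{(2m)!}\mathrm{He}_{2m}(Z')
\]
in $L^2$. By \eqref{eq:hermite} and the identity $(2m)!=2^mm!\,(2m-1)!!$,
\[
\sqrt{2/\pi}\;\EE\big[\sigma(Z)\big(e^{-\lambda}-\cos(\sqrt{2\lambda}Z')\big)\big]=\Phi(r).
\]
The correlations of $A_{ij}(v)$, $A_{ii}(v)$, $A_{jj}(v)$, $A_{ji}(v)$ with $A_{ij}(v')$ are respectively $\gamma_0$, $\gamma_1$, $\gamma_2$, $0$. For the variables $X$, the correlations are the same numbers multiplied by $\rho$. The variables $A$ are independent of the variables $X$, and the formula for $\Gamma$ follows.

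Differentiating term by term gives $|\Phi'|\le2\sqrt2/\pi\le1$. If $Y$ is a Poisson variable with mean $\lambda r^2$, then
\[
\Phi(r)=\frac{\sqrt2}\pi\,e^{-\lambda(1-r^2)}\,\EE\Big[\frac{1_{\{Y\ge1\}}}{2Y-1}\Big].
\]
This gives the upper bound. If $1-r^2\le1/\lambda$, then $\lambda r^2\ge1$, so that $\PP(1\le Y\le4\lambda)\ge1-e^{-1}-1/4$. This gives the lower bound.
\end{proof}

\section{Polynomial and exponential widths}\label{sec:width}

\begin{proof}[Proof of Corollary \ref{cor:gd}]
The power series of $\kappa$ has nonnegative coefficients. By \eqref{eq:hermite}, the coefficient of $\rho^{2m}$ is $((2m-3)!!)^2/(\pi(2m)!)\ge cm^{-5/2}$. Consider $K^{(L-1)}$ at $\alpha=\alpha'$ as a $k\times k$ matrix. All its entrywise powers are positive semi-definite. By \eqref{eq:K} and Gershgorin's theorem, those of order at least $2^L\log(2k)/\delta$ dominate $\mathrm{Id}/2$. Summing the series, as in \cite{NMM}, we see that the least eigenvalue of $K^{(L)}$ is at least
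\[
\mu=c\,(\delta/\log(2k))^{3/2}.
\]
Set $R=C_1k\sqrt{\log n}/\mu$, with $C_1=C_1(L)$ large. If the constant in the corollary is large enough, Theorem~\ref{thm:kernel} applies with this $R$, and its right hand side is at most $\eps$. We work on the event used in its proof.

Let $J_\theta$ be the Jacobian of the outputs on the training set. On the ball of radius $R$ around $\theta_0$ we have $|J_\theta|_{op}\le C\sqrt k$. Keeping only the derivatives in $a$, Lemma~\ref{lem:good}(a) shows that $J_{\theta_0}J_{\theta_0}^\top\ge\mu/2$. By Lemma~\ref{lem:good}(d), for $\theta,\tilde\theta$ in the ball,
\[
|J_{\tilde\theta}J_\theta^\top-J_{\theta_0}J_{\theta_0}^\top|_{op}\le Ck\sqrt{\log n}\,(R/\sqrt n)^{1/3}\le\mu/4,
\]
where we used $R\le n^{1/100}$.

Let $\eta\le1/(Ck)$ be the step size and $r_s$ the vector of residuals. As long as the iterates stay in the ball, integrating along one step gives $|r_{s+1}|\le(1-\eta\mu/4)|r_s|$. Step $s$ has length at most $C\eta\sqrt k\,|r_s|$, and $|r_0|\le C\sqrt{k\log n}$ by Lemma~\ref{lem:good}(b). The lengths thus add up to at most $Ck\sqrt{\log n}/\mu\le R$. By induction, the iterates never leave the ball, and they converge to a point with zero loss. The same holds for the second network, and Theorem~\ref{thm:kernel} applies to the two limits.
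\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
All the estimates below hold with probability tending to one. Let $(W,a)$ and $(W',a')$ be the two initializations. Since $d\le n\le e^{o(d)}$, concentration and a union bound give, uniformly in $i,i',j$,
\[
\frac1d\sum_j\sigma(W_{ij})=m_1+o(1),\qquad\frac1n\sum_i\sigma(W_{ij})=m_1+o(1),\qquad f_{\theta_0}(e_j)=o(1),
\]
the same for the second network, and
\begin{equation}\label{eq:collapse}
\frac1d\sum_j\sigma\Big(\frac{W_{ij}+W'_{i'j}}2\Big)=m_2+o(1).
\end{equation}
The constant $M$ of Section~\ref{sec:proof} does not depend on $d$, so the residuals $r_j=1-f_{\theta_s}(e_j)$ are uniformly bounded. One step adds $(\eta/d)\,r_j\,b^{(1)}(e_j)$ to the $j$-th column of the weight matrix. Over $T$ steps, each column therefore moves by $O(1/d)$ in $\nor\cdot$.

One step also adds $(\eta/d)\sum_jr_j\sigma(h^{(1)}(e_j))$ to the output weights. At the first step $r_j=1+o(1)$, so the output weights become $a+m_1^{-1}\mathbf 1+o(1)$ in $\nor\cdot$. After this step, $\max_j|r_j|=o(1)$. The remaining steps change the output weights by $o(1)$, and both losses tend to zero.

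Consider now the midpoint, for any permutation. By \eqref{eq:collapse}, the average over $j$ of its activation vectors is $m_2\mathbf 1+o(1)$ in $\nor\cdot$, uniformly over the permutations. Its output weights are bounded in $\nor\cdot$, and the mean of their entries is $m_1^{-1}+o(1)$. Its average output on the data is thus $m_2/m_1+o(1)$. Jensen's inequality gives the stated bound on the loss.
\end{proof}

\end{document}
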